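# Nonsmooth Private Convex Optimization in One Pass, without Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal excess risk of $(\varepsilon,\delta)$-differentially private stochastic convex optimization, with $n$ records in dimension $d$, is of order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(\varepsilon n)$. For smooth losses it is attained with $n$ gradient queries. Whether $n$ queries suffice for nonsmooth losses is an open problem: at $d=n$, the best published algorithm needs about $n^{4/3}$. We give an algorithm that queries each record at most once and attains the optimal risk up to an absolute constant, in every dimension, whenever $\varepsilon\le1/\sqrt{\log\log(1/\delta)}$. No logarithmic factor is lost in either the risk or the number of queries. For the remaining $\varepsilon\le1$, a factor of at most $O(\sqrt{\log\log(1/\delta)})$ is lost in one of the two. The algorithm applies each subgradient, at a secret random time, as an impulse to a family of noisy oscillators with geometrically spaced frequencies.

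## 1 Introduction

Many standard losses, such as the hinge loss, the absolute loss and maxima of linear functions, are convex and Lipschitz but not smooth. Without privacy, this makes no difference to the worst-case cost of learning: one pass of stochastic subgradient descent is optimal. With privacy, it makes no difference to the statistical cost either. For $L$-Lipschitz losses on a domain of diameter $D$, the optimal excess risk in the usual range of parameters is of order $LD\alpha$ [1, 2, 3], where

$$
\alpha:=\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}.
$$

The computational cost is less well understood. Feldman, Koren and Talwar [4] reach this risk with $n$ gradient queries when the losses are sufficiently smooth. Doing so for nonsmooth losses has been posed repeatedly as an open problem [5, 6, 7, 8].

The difficulty is that a subgradient can change completely when its query point moves slightly. A single record may therefore alter the contributions of all the records that follow it. A natural remedy is to make the query points themselves private, as DP-FTRL does with tree-aggregated noise [10]. However, its guarantee is of order $d^{1/4}/\sqrt{\varepsilon n}$, the square root of the desired privacy term. Tree aggregation also has a second cost: every record is charged at each of $\log n$ time scales. An algorithm that is optimal up to constants must avoid both losses.

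We propose such an algorithm, called *Kicked Langevin Oscillators* (KiLO). Its iterate is a weighted sum of damped oscillators, one per time scale, and each subgradient gives an impulse to all of them. The noise of each oscillator is balanced by its friction, so the iterate tracks a Gibbs distribution. We prove a relative-entropy contraction whose constants do not depend on the number of oscillators, and this removes the first loss. For privacy, we show that the effect of one impulse can be reproduced by shifting the noise of a run in which the record takes no part. The total shift is large, but most of it is concentrated just after the time of the impulse. Keeping this time secret removes the second loss.

The resulting excess risk, with at most one query per record, is

$$
O\!\left(LD\left[\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n}\Bigl(\frac1\varepsilon+\sqrt{\log\log(1/\delta)}\Bigr)\right]\right).
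$$

This is $O(LD\alpha)$, and settles the problem, whenever $\varepsilon\le1/\sqrt{\log\log(1/\delta)}$ or $d\log(1/\delta)\log\log(1/\delta)\le n$. Outside these two regimes the result falls short by a factor $1+\varepsilon\sqrt{\log\log(1/\delta)}$, which can be moved from the risk to the number of queries.

## 2 Related Work

**Query complexity of private convex optimization.** The table lists guarantees for nonsmooth losses with $L=D=1$. The notation $\tilde O$ hides polylogarithmic factors.

| Method | Excess risk | Subgradient queries |
|---|---|---|
| Feldman et al. [4], Bassily et al. [5] | $O(\alpha)$ | $\tilde O(n^2)$ |
| Asi et al. [6] | $O(\alpha)$ | $\tilde O(\min\{n^{3/2},\,n^2\varepsilon/\sqrt d\})$ |
| Kulkarni et al. [7] | $O(\alpha)$ | $\tilde O(\min\{n^{5/4}d^{1/8}\sqrt\varepsilon,\,n^{3/2}\varepsilon/d^{1/8}\})$ |
| Carmon et al. [8] | $\tilde O(\alpha)$ | $\tilde O(\min\{n,n^2\varepsilon^2/d\}+\min\{(nd)^{2/3}/\varepsilon,\,n^{4/3}\varepsilon^{1/3}\})$ |
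| Corollary 1, for $\varepsilon\le1/\sqrt{\log\log(1/\delta)}$ | $O(\alpha)$ | $n$ |
| Corollary 2, for all $\varepsilon\le1$ | $O(\alpha)$ | $n(2+\varepsilon\sqrt{\log\log(1/\delta)})$ |

Arora et al. [12] give a linear-time method restricted to very small $\varepsilon$. Choquette-Choo et al. [11] use correlated noise to obtain a single-epoch method for smooth losses. Menart and Nikolov [9] give superlinear lower bounds for optimizers that see each minibatch only through a separately privatized message. KiLO is not of this form, since its state stores exact subgradients and its noise is shared among them.

**Shifting the noise.** Absorbing the gap between two runs into Gaussian noise is the principle of privacy amplification by iteration [13] and shifted interpolation [14]. Benarroch et al. [15] divide such a gap among noise terms of different scales, comparing with a counterfactual run of the same procedure. We use a comparison of the same kind. These works rely on contractive updates, which nonsmooth losses do not provide, so our shifts must reproduce every later query point exactly.

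**Random participation times.** Assigning each record to a random step amplifies privacy [16]. The result closest to our privacy analysis is that of Choquette-Choo et al. [17], who show that shuffling removes most of the overhead of the binary tree mechanism. We need a bound for adaptively chosen directions and for noise that weakens at fine scales. Its proof combines Marton's transportation argument [18] with a second-moment computation from the theory of multiplicative chaos [19].

**Langevin dynamics.** The distribution tracked by KiLO is the regularized exponential mechanism [20]. We approximate it only within relative entropy $O(d)$, so its privacy guarantee does not carry over. Thermostats with several time scales are used in molecular dynamics [21]. Our entropy bound separates energy from entropy as in [22], and uses random query times in place of smoothness as in [23]. Our contraction argument builds on the transport proof of the log-Sobolev inequality [24]. It pairs the transport displacement with the velocity, an idea that to our knowledge is due to Lu [25]. We prove the version needed here, which covers impulses, nonsmooth potentials and unequal frictions.

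## 3 Private Stochastic Convex Optimization

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $\gamma$ for the standard Gaussian law. The letter $C$ denotes an absolute constant that may change from line to line. A dataset is a sequence of $n$ records $z_1,\dots,z_n$. Two datasets are neighbors if they differ in one record.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $Z,Z'$ and all events $\mathcal S$,

$$
\Pr(\mathcal A(Z)\in\mathcal S)\le e^\varepsilon\Pr(\mathcal A(Z')\in\mathcal S)+\delta .
$$

### 3.2 The optimization problem

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $D$ and Euclidean projection $\Pi$.

**Assumption 1 (Losses).** Each loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$. A query at $(x,z)$ returns a subgradient $\nabla\ell(x,z)$, which is a measurable function of $(x,z)$.

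**Assumption 2 (Sampling).** The records are independent draws from a distribution $\mathcal P$.

Assumption 2 is used only for utility. The population risk is $f(x):=\mathbb E_{z\sim\mathcal P}\,\ell(x,z)$, and the excess risk of $x\in\mathcal X$ is $f(x)-\min_{\mathcal X}f$.

### 3.3 Removing the constraint

Let $G:=2L$ and

$$
F(x):=f(x)+L\,|x-\Pi x|,\qquad g(x,z):=\nabla\ell(x,z)+L\frac{x-\Pi x}{|x-\Pi x|},
$$

with $0/0:=0$. Then $F$ is convex and $G$-Lipschitz, $|g|\le G$, and $\bar g(x):=\mathbb E_z\,g(x,z)$ is a subgradient of $F$ at $x$. Moreover $f(\Pi x)\le F(x)$, with equality on $\mathcal X$. It therefore suffices to minimize $F$ on $\mathbb R^d$ and project the result. Given a center $c\in\mathbb R^d$ and $\lambda>0$, the algorithm works with

$$
\Phi(x):=F(x)+\frac\lambda2|x-c|^2,\qquad \pi_\beta(dx)\propto e^{-\beta\Phi(x)}dx .
$$

## 4 The KiLO Algorithm

Let $J:=\lceil\log_2(3n/\delta)\rceil$ and $\Lambda:=\sum_{j=1}^J1/j$. Oscillator $j\in\{0,\dots,J\}$ has position $y_j\in\mathbb R^d$, velocity $u_j\in\mathbb R^d$, frequency $\omega_j:=2^j$ and weight

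$$
w_0:=1,\qquad w_j:=\frac1{4j^2}+\frac1{2j\Lambda}\quad(j\ge1).
$$

The weights sum to at most $2$, and $\varsigma^2:=\sum_jw_j/\omega_j^2$ lies in $[1,2]$.

The algorithm runs in episodes with time horizon $T:=7$. An episode has an impulse size $b>0$ and an expected number of records $m>0$. These determine a length scale and an inverse temperature,

$$
r:=\frac{TG}{\lambda\varsigma^2mb},\qquad \beta:=\frac{\lambda\varsigma^2m^2b^2}{T^2G^2}. \tag{1}
$$

The iterate is

$$
x(y):=c+r\sum_{j=0}^J\sqrt{w_j}\,y_j .
$$

Between queries, the oscillators are driven by independent standard Brownian motions $B_j$:

$$
dy_j=u_j\,dt,\qquad du_j=-(\omega_j^2y_j+2\omega_ju_j)\,dt+2\sqrt{\omega_j}\,dB_j . \tag{2}
$$

When the time assigned to a record $z$ is reached, one subgradient is queried and every oscillator receives an impulse:

$$
u_j\leftarrow u_j-\frac bG\sqrt{w_j}\;g(x(y),z). \tag{3}
$$

Equation (2) is linear, so it can be simulated exactly from one query to the next by drawing $O(dJ)$ Gaussian variables. Each record thus costs one query, one projection and $O(dJ)$ operations on real numbers.

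## 5 Theoretical Guarantees

We state the privacy guarantee of Algorithm 1, then its utility guarantee, and finally their consequences.

> **Algorithm 1: KiLO**, with center $c$, regularization $\lambda$ and impulse size $b$
>
> 1. Let $E:=1+\lceil\log_{1.01}n\rceil$ and $m_k:=\frac n{202}\,1.01^{\,k-E}$ for $k=1,\dots,E$. Define $r_k,\beta_k$ from $m_k$ by (1).
> 2. Draw independent $M_k\sim\mathrm{Poisson}(m_k)$. If $\sum_kM_k>n$, return $c$.
> 3. Draw $x^{(0)}\sim\mathcal N(c,I/(\beta_1\lambda))$.
> 4. For $k=1,\dots,E$, run the following episode with $r=r_k$.
>    - Draw $y$ from $\bigotimes_j\mathcal N(0,\omega_j^{-2}I)$ conditioned on $x(y)=x^{(k-1)}$. Draw $u\sim\gamma$ independently.
>    - Assign independent uniform times in $[0,T]$ to the next $M_k$ records.
>    - Draw an independent time $S\in[0,T]$ with density $p(t):=3(T-t)^2/T^3$.
>    - Follow (2) and (3) until time $S$, and set $x^{(k)}:=x(y(S))$.
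> 5. Return $x^{(E)}$.

**Theorem 1 (Privacy of KiLO).** There is an absolute constant $c_0\in(0,1]$ with the following property. Under Assumption 1, for all $\varepsilon,\delta\in(0,1]$ and all $c$ and $\lambda$, KiLO is $(\varepsilon,\delta)$-DP if

$$
b\le b_0:=\frac{c_0\min\{\varepsilon,\Lambda^{-1/2}\}}{\sqrt J}.
$$

When $\delta\le1/n$ and $\varepsilon\le\Lambda^{-1/2}$, the permitted impulse is of order $\varepsilon/\sqrt{\log(1/\delta)}$. A single Gaussian mechanism with unit noise permits the same sensitivity, so the $J$ additional time scales cost only a constant factor. The proof, in Appendix B, uses only the bound $|g|\le G$ and does not need convexity.

The utility analysis rests on the following property of one episode.

**Proposition 1 (Entropy contraction).** Let Assumptions 1 and 2 hold. Run an episode on $\mathrm{Poisson}(m)$ fresh records, from an input with law $\rho_{\rm in}$. The law $\rho_{\rm out}$ of its output satisfies

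$$
\mathrm{KL}(\rho_{\rm out}\,\|\,\pi_\beta)\le\frac{21}{22}\Bigl(\mathrm{KL}(\rho_{\rm in}\,\|\,\pi_\beta)+mb^2\Bigr).
$$

Neither $d$ nor $J$ appears in this inequality. The term $mb^2$ accounts for both the sampling error and the lack of smoothness.

**Theorem 2 (Utility of KiLO).** Let Assumptions 1 and 2 hold, and let $b\le\min\{1,\sqrt{d/n}\}$. The output $\hat x$ of KiLO satisfies

$$
\mathbb E\,\Phi(\hat x)-\min\Phi\le C\,\frac{G^2}{\lambda}\cdot\frac d{n^2b^2}.
$$

Proposition 1 and Theorem 2 are proved in Appendix C. In the two corollaries below, Assumptions 1 and 2 hold, $n\ge3$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/n]$.

**Corollary 1 (One pass).** Run KiLO with $c\in\mathcal X$, $b:=\min\{b_0,\sqrt{d/n}\}$ and $\lambda:=G\sqrt d/(Dnb)$. It is $(\varepsilon,\delta)$-DP, it queries each record at most once, and

$$
\mathbb Ef(\Pi\hat x)-\min_{\mathcal X}f\le CLD\left[\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n}\Bigl(\frac1\varepsilon+\sqrt{\log\log(1/\delta)}\Bigr)\right].
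$$

**Corollary 2 (Optimal risk at every privacy level).** There is an $(\varepsilon,\delta)$-DP algorithm with expected excess risk at most $CLD\alpha$ that makes at most $n\bigl(2+\varepsilon\sqrt{\log\log(1/\delta)}\bigr)$ queries.

The corollaries are proved in Appendix D. The iterated logarithm is the harmonic sum $\Lambda$. Informally, a secret time carries about $j$ bits at resolution $2^{-j}$, which hides the shifts of the first $j$ oscillators when $w_j\gtrsim\varepsilon^2/j$. Utility requires $\sum_jw_j=O(1)$. The two requirements are compatible when $\varepsilon^2\Lambda=O(1)$.

## 6 Conclusion

One subgradient per record suffices for optimal private convex learning without smoothness, in every dimension, when $\varepsilon\le1/\sqrt{\log\log(1/\delta)}$. For constant $\varepsilon$ in high dimension, a factor $\sqrt{\log\log(1/\delta)}$ remains, and we do not know whether it is necessary. The analysis assumes that the losses are defined on all of $\mathbb R^d$ and that the participation times stay secret. Its constants are large, and we make no claim about practical performance.

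## Appendix A. Preliminaries

We use the convexity, chain rule, data-processing inequality and variational formula of relative entropy, together with the following results.

**(F1) Gaussian maximum entropy.** If a law $\mu$ on $\mathbb R^k$ has mean $\bar u$ and second-moment matrix $\Sigma$, then

$$
2\,\mathrm{KL}(\mu\|\gamma)\ge|\bar u|^2,\qquad 2\,\mathrm{KL}(\mu\|\gamma)\ge\operatorname{tr}\Sigma-k-\log\det\Sigma .
$$

**(F2) Brenier–McCann theorem** [26, Chapters 2 and 4]. Let $\rho$ and $\pi$ be probability densities on $\mathbb R^k$ with finite second moments. There is a convex function $\psi$, finite on an open convex set of full $\rho$-measure, whose gradient pushes $\rho$ forward to $\pi$. Its Alexandrov Hessian satisfies $\rho(y)=\pi(\nabla\psi(y))\det\nabla^2\psi(y)$ for $\rho$-almost every $y$.

**(F3) Föllmer's drift** [27]. Let $Q$ be Wiener measure on paths $B:[0,T]\to\mathbb R^k$, and let $\mathrm{KL}(\tilde Q\|Q)<\infty$. There is an adapted process $h$ such that, under $\tilde Q$, the process $\tilde B:=B-\int_0^\cdot h$ is a Brownian motion in the filtration of $B$. With $\|h\|^2:=\int_0^T|h|^2$, we have $\mathbb E_{\tilde Q}\|h\|^2=2\,\mathrm{KL}(\tilde Q\|Q)$.

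**(F4) Privacy under resampling** [28]. Let $\mathcal A$ be $(\varepsilon',\delta')$-DP on $N$ records, with $\varepsilon'\le1$. Let $\mathcal P,\mathcal P'$ be at total variation distance at most $\theta$. Then the output laws of $\mathcal A$ on i.i.d. samples from $\mathcal P$ and from $\mathcal P'$ satisfy the inequality of Definition 1 with $\varepsilon=6N\theta\varepsilon'$ and $\delta=4e^\varepsilon N\theta\delta'$.

**(F5) Stability of regularized minimization** [29]. Take $N$ i.i.d. convex $G$-Lipschitz losses with mean $F$. Let $\bar x$ minimize their average plus $\frac\lambda2|x-c|^2$. For every fixed $v$,

$$
\mathbb EF(\bar x)-F(v)\le\frac\lambda2|v-c|^2+\frac{4G^2}{\lambda N}.
$$

## Appendix B. Proof of Theorem 1

### B.1 Reduction to a shift of the noise

Fix two neighboring datasets and condition on the counts $M_k$. If the algorithm stops at line 2, or assigns the differing record to no episode, the two output laws coincide.

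Otherwise the record belongs to exactly one episode. Later episodes are post-processing, so it suffices to study the output of this one. Condition also on its initial state, on $S$, and on the times of its other records. The remaining randomness consists of $B=(B_0,\dots,B_J)$, with law $Q$, and of the uniform time $\tau$ of the differing record $z$. For the analysis, continue the dynamics up to time $T$.

Let $x^\circ_t(B)$ be the iterate of the *counterfactual run*, in which the impulse of $z$ is omitted. This run is the same for both datasets, and $x_t^\circ(B)$ depends only on the path of $B$ up to time $t$. For $1\le j\le J$, put

$$
\kappa_j(v):=5b\sqrt{\omega_j/w_j}\;e^{-\omega_jv/4}\,\mathbf 1\{v>0\}.
$$

**Lemma 1 (Absorbing one impulse).** There are deterministic, piecewise smooth functions $k_1,\dots,k_J$ with $|k_j|\le\kappa_j$ and the following property. Define $\Delta_0^t:=0$ and

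$$
\Delta_j^t(s):=-k_j(s-t)\,\frac{g(x_t^\circ(B),z)}G,\qquad B^t:=B+\int_0^\cdot\Delta^t(s)\,ds .
$$

Suppose that $[\tau,\tau+2^{-J}]$ contains neither $S$ nor the time of another record. Then the actual episode driven by $B$ outputs $x_S^\circ(B^\tau)$.

*Proof.* Between impulses, (2) reads $(\partial_t+\omega_j)^2y_j=2\sqrt{\omega_j}\,\dot B_j$. Its impulse response is $R_j(v):=ve^{-\omega_jv}$ for $v\ge0$. Write $g_\tau:=g(x^\circ_\tau(B),z)$.

If all other impulses are held fixed, the impulse of $z$ changes the iterate at time $\tau+v$ by $-(rb/G)\,g_\tau\sum_jw_jR_j(v)$. With $W_j:=\sum_{i\le j}w_i\le2$, summation by parts gives

$$
\sum_{j=0}^Jw_jR_j=\sum_{j=1}^JW_{j-1}(R_{j-1}-R_j)+W_JR_J. \tag{4}
$$

The function $R_{j-1}-R_j$ and its derivative vanish at $0$. It is therefore the convolution $R_j*\phi_j$, where

$$
\phi_j(v):=(\partial_v+\omega_j)^2(R_{j-1}-R_j)(v)=\omega_j\Bigl(1+\frac{\omega_jv}4\Bigr)e^{-\omega_jv/2}\le\omega_je^{-\omega_jv/4}.
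$$

For the last term of (4), let $P(s):=2s^2-s^3$ on $[0,1]$ and $P(s):=s$ for $s\ge1$. This function is $C^1$, with $P(0)=P'(0)=0$ and $|P''|\le4$. Set $\tilde R(v):=e^{-\omega_Jv}P(\omega_Jv)/\omega_J$. Then $\tilde R(v)=R_J(v)$ for $v\ge2^{-J}$, and

$$
\tilde R=R_J*\tilde\phi,\qquad \tilde\phi(v):=\omega_Je^{-\omega_Jv}P''(\omega_Jv).
$$

Now let $k_j(v):=0$ for $v\le0$ and, for $v>0$,

$$
k_j(v):=\frac{b}{2\sqrt{w_j\omega_j}}\Bigl(W_{j-1}\phi_j(v)+\mathbf 1\{j=J\}\,W_J\tilde\phi(v)\Bigr).
$$

The bounds above give $|k_j|\le\kappa_j$. If the impulses are held fixed, replacing $B$ by $B^\tau$ changes the iterate at time $\tau+v$ by

$$
-\frac rG\,g_\tau\sum_{j=1}^J2\sqrt{w_j\omega_j}\,(R_j*k_j)(v).
$$

By (4), this equals the effect of the impulse of $z$ whenever $v\ge2^{-J}$.

The two runs agree up to time $\tau$. We proceed by induction over the later record times. If all earlier impulses other than that of $z$ agree, the two iterates agree at the next record time, because it lies outside $[\tau,\tau+2^{-J}]$. The next impulses then agree as well. The same argument applies at time $S$. ∎

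The shift $\Delta^t$ is determined by the path up to time $t$ and vanishes before $t$. By the Cameron–Martin formula, applied conditionally on that path, $B^t$ has density

$$
\mathcal L_t:=\exp\Bigl(\int_0^T\langle\Delta^t,dB\rangle-\frac12\int_0^T|\Delta^t|^2ds\Bigr)
$$

with respect to $Q$. The stochastic integral is defined pathwise by integration by parts. It follows that $B^\tau$ has density $\mathcal L:=\frac1T\int_0^T\mathcal L_t\,dt$.

### B.2 Overlap of two shifts

We have $\int|\langle\Delta^t,\Delta^{t'}\rangle|\,ds\le K(t-t')$, where

$$
K(v):=\sum_{j=1}^J\int_{\mathbb R}\kappa_j(s)\kappa_j(s+v)\,ds=50b^2\sum_{j=1}^J\frac{e^{-2^j|v|/4}}{w_j}.
$$

For $|v|\le T$, let $\Theta(v):=1+\log(T/|v|)\in[1,\infty]$. Let $\varrho(\theta):=\theta^2\min\{\theta,\Lambda\}$.

**Lemma 2 (Overlap bound).** There is an absolute constant $C_1$ such that $K(v)\le C_1b^2\varrho(\min\{\Theta(v),J\})$ for $|v|\le T$.

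*Proof.* We have $1/w_j\le4j\min\{j,\Lambda\}$. Dropping the exponentials gives $K(v)\le200b^2\varrho(J)$.

For $v\ne0$, let $j_0:=\lceil\log_2(8/|v|)\rceil$, so that $1\le j_0\le2\Theta(v)$. The terms with $j\le j_0$ sum to at most $4\varrho(j_0)$. The term $j=j_0+i$ is at most $4\varrho(j_0)(1+i)^2e^{-2^{i+1}}$, which is summable in $i$. Finally, $\varrho(j_0)\le8\varrho(\Theta(v))$. ∎

Put $\eta:=b\sqrt{32C_1J}$. Since $b\le b_0$, a small enough $c_0$ ensures $\eta\sqrt\Lambda\le1/8$. In particular $C_1b^2\Lambda J\le1/4$, and Lemma 2 gives

$$
K(v)\le\tfrac14\min\{\Theta(v),J\}. \tag{5}
$$

### B.3 Concentration of the likelihood ratio

**Lemma 3 (Amplification by a secret time).** There is an absolute constant $C_2$ such that

$$
Q\bigl(|\mathcal L-1|>C_2b\sqrt J\bigr)\le e^{-2J}.
$$

*Proof.* Let $\mathcal E$ be any event with $Q(\mathcal E)>e^{-2J}$. We show that $\mathcal E$ contains a path with $|\mathcal L-1|\le C_2b\sqrt J$, which implies the lemma.

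Apply (F3) to $\tilde Q:=Q(\cdot\mid\mathcal E)$. The drift satisfies $\mathbb E_{\tilde Q}\|h\|^2\le4J$. Define $\tilde{\mathcal L}_t$ as $\mathcal L_t$, with the same integrand $\Delta^t$ but with $d\tilde B$ in place of $dB$. Let

$$
\nu(dt):=\frac{\tilde{\mathcal L}_t}T\,dt,\qquad \varphi(t):=\sum_{j=1}^J\int_0^T\kappa_j(s-t)\,|h_j(s)|\,ds .
$$

We have $\mathcal L_t=\tilde{\mathcal L}_t\exp\int\langle\Delta^t,h\rangle ds$ and $|\int\langle\Delta^t,h\rangle ds|\le\varphi(t)$. Hence

$$
|\mathcal L-1|\le|\nu([0,T])-1|+\int(e^\varphi-1)\,d\nu . \tag{6}
$$

*Step 1: second moments.* Under $\tilde Q$, the stochastic exponential of a bounded adapted integrand against $\tilde B$ has mean one. We apply this to $\Delta^t$ and to $\Delta^t+\Delta^{t'}$ and obtain

$$
\mathbb E_{\tilde Q}\tilde{\mathcal L}_t=1,\qquad \mathbb E_{\tilde Q}\bigl[\tilde{\mathcal L}_t\tilde{\mathcal L}_{t'}\bigr]\le e^{K(t-t')}.
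$$

Let $v$ be the difference of two independent uniform times. Then

$$
\mathbb E\,e^{3\Theta(v)/4}=e^{3/4}\int_0^12(1-s)s^{-3/4}ds\le14 .
$$

Lemma 2 and (5) now give

$$
\operatorname{Var}_{\tilde Q}\nu([0,T])\le\mathbb E\bigl[K(v)e^{K(v)}\bigr]\le C_1b^2\,\mathbb E\bigl[\Theta(v)^3e^{\Theta(v)/4}\bigr]\le Cb^2 .
$$

By (5) again, $\mathcal I:=\iint e^{\Theta(t-t')/2}\nu(dt)\nu(dt')$ has mean at most $14$. Each of the following inequalities therefore fails with $\tilde Q$-probability at most $1/4$:

$$
\|h\|^2\le16J,\qquad \mathcal I\le56,\qquad |\nu([0,T])-1|\le Cb .
$$

Fix a path in $\mathcal E$ on which all three hold. The rest of the proof is deterministic.

*Step 2: level sets of $\varphi$.* Fix $\zeta>0$. Let $A:=\{t:\varphi(t)>\zeta\}$, and suppose that $a:=\nu(A)>0$. The Cauchy–Schwarz inequality in $(j,s)$ and Lemma 2 give

$$
\zeta^2a^2\le\Bigl(\int_A\varphi\,d\nu\Bigr)^2\le\|h\|^2\iint_{A\times A}K\,d\nu\,d\nu\le16C_1Jb^2\iint_{A\times A}\varrho(\Theta)\,d\nu\,d\nu,
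$$

where $K$ and $\Theta$ are evaluated at $t-t'$.

Since $a^2\le\mathcal I\le56$, the number $\theta:=6+2\log(56/a^2)$ is at least $6$. The function $\varrho$ is increasing, and $s\mapsto\varrho(s)e^{-s/2}$ is decreasing on $[6,\infty)$. Hence $\varrho(\Theta)\le\varrho(\theta)(1+e^{(\Theta-\theta)/2})$. The last integral is thus at most

$$
\varrho(\theta)\bigl(a^2+e^{-\theta/2}\mathcal I\bigr)\le2a^2\varrho(\theta).
$$

It follows that $\zeta^2\le\eta^2\min\{\theta^3,\Lambda\theta^2\}$. This yields both $\theta\ge(\zeta/\eta)^{2/3}$ and $\theta\ge\zeta/(\eta\sqrt\Lambda)\ge8\zeta$. Averaging these two lower bounds gives

$$
\nu(\varphi>\zeta)=a=\sqrt{56}\,e^{3/2}e^{-\theta/4}\le34\exp\Bigl(-\zeta-\tfrac18(\zeta/\eta)^{2/3}\Bigr).
$$

This bound also holds when $a=0$.

*Step 3: conclusion.* By Step 2,

$$
\int(e^\varphi-1)\,d\nu=\int_0^\infty e^\zeta\,\nu(\varphi>\zeta)\,d\zeta\le34\int_0^\infty e^{-(\zeta/\eta)^{2/3}/8}d\zeta=C\eta .
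$$

Substituting in (6) gives $|\mathcal L-1|\le Cb+C\eta\le C_2b\sqrt J$. ∎

### B.4 Proof of Theorem 1

Decrease $c_0$ so that $C_2b\sqrt J\le\varepsilon/4$, and let $\mathcal E:=\{|\mathcal L-1|>\varepsilon/4\}$. Lemma 3 gives $Q(\mathcal E)\le e^{-2J}$. The computation of Step 1, carried out under $Q$, and (5) give $\mathbb E_Q\mathcal L^2\le e^{J/4}$. By Cauchy–Schwarz,

$$
\mathbb E_Q[\mathcal L\mathbf 1_{\mathcal E}]\le e^{J/8-J}\le2^{-J}.
$$

The condition of Lemma 1 involves at most $n$ fixed times. It therefore fails with probability at most $\delta_0:=n2^{-J}/T$.

Let $P_z$, $P_{z'}$ and $P^\circ$ be the output laws of the episode on the two datasets and in the counterfactual run. For every event $\mathcal S$,

$$
P_z(\mathcal S)\le\Bigl(1+\frac\varepsilon4\Bigr)P^\circ(\mathcal S)+2^{-J}+\delta_0,\qquad
P_{z'}(\mathcal S)\ge\Bigl(1-\frac\varepsilon4\Bigr)\bigl(P^\circ(\mathcal S)-2^{-J}\bigr)-\delta_0 .
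$$

The second inequality uses the same lemmas with $z'$ in place of $z$. Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le\min\{e^\varepsilon,5/3\}$,

$$
P_z(\mathcal S)\le e^\varepsilon P_{z'}(\mathcal S)+\tfrac83\delta_0+\tfrac94\,2^{-J}\le e^\varepsilon P_{z'}(\mathcal S)+3n2^{-J}.
$$

The last term is at most $\delta$. The variables on which we conditioned have the same law for both datasets, so averaging over them proves the theorem. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

Consider one episode, and assume $\mathrm{KL}(\rho_{\rm in}\|\pi_\beta)<\infty$. Stack the oscillators into $y,u\in\mathbb R^{d(J+1)}$. Let $\Omega\succeq I$ be the diagonal matrix with blocks $\omega_jI$, and define

$$
V(y):=\beta F(x(y)),\qquad U(y):=V(y)+\tfrac12|\Omega y|^2,\qquad \pi(dy)\propto e^{-U(y)}dy .
$$

We write $\nabla V(y)$ for the subgradient with blocks $\beta r\sqrt{w_j}\,\bar g(x(y))$, and $\nabla U:=\nabla V+\Omega^2y$. The choice (1) has two consequences.

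- We have $r^2\varsigma^2=1/(\beta\lambda)$. Hence $x(y)$ has law $\pi_\beta$ when $y\sim\pi$.
- We have $\beta r=mb/(TG)$. The records arrive as a Poisson process of rate $m/T$ with independent marks from $\mathcal P$. Hence the impulses (3) have compensator $-\nabla V(y)\,dt$.

Let $\mu_t$ be the law of $(y(t),u(t))$ for $t\in[0,T]$, and let $H_t:=\mathrm{KL}(\mu_t\,\|\,\pi\otimes\gamma)$. Because $V$ depends on $y$ only through $x(y)$, the initial conditional law of $y$ given $x(y)$ is the same as under $\pi$. Thus $H_0=\mathrm{KL}(\rho_{\rm in}\|\pi_\beta)$.

Since $\pi\otimes\gamma$ has Gaussian tails, the initial state has finite second moments. These stay bounded on $[0,T]$, as the dynamics are linear with bounded impulses.

### C.1 Growth of the entropy

**Lemma 4 (Entropy growth).** For all $t\le T$, we have $H_t\le H_\star:=H_0+mb^2$.

*Proof.* The Gaussian law $\Gamma:=\mathcal N(0,\Omega^{-2})\otimes\gamma$ is invariant for (2). Up to an additive constant that does not depend on $t$,

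$$
H_t=\mathrm{KL}(\mu_t\|\Gamma)+\mathbb EV(y(t)).
$$

Condition on the times and marks of the Poisson process. Between impulses, the relative entropy of the conditional law with respect to $\Gamma$ does not increase, by data processing.

An impulse translates $u$ by a measurable function of $y$, of norm at most $\sqrt2\,b$. This map is a bijection that preserves Lebesgue measure, and therefore preserves differential entropy. If the translation is $-\iota(y)$, the relative entropy changes by

$$
\tfrac12\mathbb E|u-\iota|^2-\tfrac12\mathbb E|u|^2\le-\mathbb E\langle\iota,u\rangle+b^2 .
$$

Sum over the impulses and remove the conditioning. Convexity of relative entropy and the compensation formula give

$$
\mathrm{KL}(\mu_t\|\Gamma)\le\mathrm{KL}(\mu_0\|\Gamma)-\int_0^t\mathbb E\langle\nabla V(y(s)),u(s)\rangle\,ds+mb^2 .
$$

The paths $y$ and $V\circ y$ are absolutely continuous. At any time where both are differentiable, the subgradient inequality, applied on both sides of that time, shows that $(V\circ y)'=\langle\nabla V(y),y'\rangle$. The integral above therefore equals $\mathbb EV(y(t))-\mathbb EV(y(0))$, which proves the claim. ∎

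### C.2 From velocities to positions

Let $\bar\mu:=\int_0^Tp(t)\mu_t\,dt$ be the law of the state at time $S$. Write $\bar{\mathbb E}$ for expectation under $\bar\mu$, and $\bar\rho$ for its position marginal. Set

$$
H_{\rm pos}:=\mathrm{KL}(\bar\rho\|\pi),\qquad H_{\rm vel}:=\bar{\mathbb E}\,\mathrm{KL}(\bar\mu(\cdot\mid y)\,\|\,\gamma).
$$

The chain rule, convexity and Lemma 4 give

$$
H_{\rm pos}+H_{\rm vel}\le H_\star . \tag{7}
$$

**Lemma 5 (Position entropy).** We have $H_{\rm pos}\le10H_{\rm vel}+\frac12H_\star$.

*Proof. Step 1: smooth test functions.* Let $\chi$ be smooth and convex, with bounded gradient and Hessian. Put $\xi(y):=y-\nabla\chi(y)$ and $a(t):=\mathbb E\langle\xi(y(t)),u(t)\rangle$. The function inside this expectation is linear in $u$, so the impulses contribute exactly their compensator. For almost every $t$,

$$
a'(t)=\mathbb E_{\mu_t}\bigl[|u|^2-\langle u,\nabla^2\chi\,u\rangle-\langle\xi,\nabla U\rangle-2\langle\Omega\xi,u\rangle\bigr].
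$$

We have $a(0)=0$, since the initial velocity is centered and independent of the position. We also have $p(T)=0$. Multiplying by $p$ and integrating by parts gives

$$
\bar{\mathbb E}\bigl[\langle\xi,\nabla U\rangle+\langle u,\nabla^2\chi\,u\rangle-|u|^2\bigr]=-2\bar{\mathbb E}\langle\Omega\xi,u\rangle+\int_0^Tp'(t)a(t)\,dt .
$$

Let $\bar u(y)$ and $\bar u_t(y)$ be the conditional means of $u$ under $\bar\mu$ and $\mu_t$. By (F1), $\bar{\mathbb E}|\bar u|^2\le2H_{\rm vel}$ and $\mathbb E_{\mu_t}|\bar u_t|^2\le2H_\star$. Young's inequality bounds the first term on the right by

$$
\tfrac14\bar{\mathbb E}|\Omega\xi|^2+8H_{\rm vel}.
$$

It bounds the second term by

$$
\tfrac14\bar{\mathbb E}|\xi|^2+2H_\star\int_0^T\frac{p'(t)^2}{p(t)}dt=\tfrac14\bar{\mathbb E}|\xi|^2+\frac{24}{T^2}H_\star .
$$

Since $\Omega\succeq I$ and $T=7$, we conclude that

$$
\bar{\mathbb E}\Bigl[\langle\xi,\nabla U\rangle-\tfrac12|\Omega\xi|^2+\langle u,\nabla^2\chi\,u\rangle-|u|^2\Bigr]\le8H_{\rm vel}+\tfrac12H_\star . \tag{8}
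$$

*Step 2: approximation.* By (7), $\bar\rho$ has a density. Let $\psi$ be the potential of (F2) from $\bar\rho$ to $\pi$. We show that (8) holds for $\chi=\psi$.

Let $\psi_R$ be the supremum of the affine minorants of $\psi$ whose slope has norm at most $R$. For large $R$, it is convex and $R$-Lipschitz, so its mollifications satisfy (8). As the mollification radius tends to zero, the gradients converge boundedly almost everywhere. The Hessians converge almost everywhere to the Alexandrov Hessian. We apply Fatou's lemma to the nonnegative Hessian term and dominated convergence to the other terms. This gives (8) for $\psi_R$.

Near each point in the interior of the domain of $\psi$, we have $\psi_R=\psi$ for all large $R$. Moreover $|\nabla\psi_R|\le|\nabla\psi|$ almost everywhere on this domain, because the two gradients agree wherever $|\nabla\psi|\le R$. Finally, $\nabla\psi\in L^2(\bar\rho)$, since $\pi$ has a finite second moment. The same two limit theorems give (8) for $\psi$.

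*Step 3: the transport inequality.* Now let $\xi(y)=y-\nabla\psi(y)$. By (F2) and the convexity of $V$, for $\bar\rho$-almost every $y$,

$$
\log\frac{\bar\rho(y)}{\pi(y)}=U(y)-U(\nabla\psi(y))+\log\det\nabla^2\psi\le\langle\xi,\nabla U\rangle-\tfrac12|\Omega\xi|^2+\log\det\nabla^2\psi .
$$

Let $\Sigma(y):=\bar{\mathbb E}[uu^\top\mid y]$. Apply the inequality $\log\det A\le\operatorname{tr}(A-I)$ to $A=\Sigma^{1/2}\nabla^2\psi\,\Sigma^{1/2}$, and then use (F1). This gives

$$
\log\det\nabla^2\psi\le\operatorname{tr}(\Sigma\nabla^2\psi)-\operatorname{tr}\Sigma+2\,\mathrm{KL}(\bar\mu(\cdot\mid y)\,\|\,\gamma).
$$

Integrating the last two displays against $\bar\rho$ shows that $H_{\rm pos}$ is at most the left side of (8) plus $2H_{\rm vel}$. ∎

*Proof of Proposition 1.* Lemma 5 and (7) give $11H_{\rm pos}\le\frac{21}2H_\star$. By data processing, $\mathrm{KL}(\rho_{\rm out}\|\pi_\beta)\le H_{\rm pos}$. ∎

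### C.3 Proof of Theorem 2

Subtract a constant so that $\min\Phi=\Phi(x_\Phi)=0$, and let $Z_\beta:=\int e^{-\beta\Phi}$. The next lemma is a variant of the usual bound on the energy of a Gibbs distribution [30].

**Lemma 6 (From entropy to risk).** For every law $\rho$, we have $\beta\,\mathbb E_\rho\Phi\le2\,\mathrm{KL}(\rho\|\pi_\beta)+2d$.

*Proof.* Convexity gives $\Phi((x+x_\Phi)/2)\le\Phi(x)/2$. A change of variables then yields $Z_\beta\ge2^{-d}Z_{\beta/2}$. By the variational formula,

$$
\frac\beta2\,\mathbb E_\rho\Phi\le\mathrm{KL}(\rho\|\pi_\beta)+\log\frac{Z_{\beta/2}}{Z_\beta}\le\mathrm{KL}(\rho\|\pi_\beta)+d. \qquad ∎
$$

*Proof of Theorem 2.* First suppose that an infinite i.i.d. sequence of records is available, and omit the early return in line 2. Let $\rho_k$ be the law of $x^{(k)}$. We show by induction that $\mathrm{KL}(\rho_k\|\pi_{\beta_k})\le10d$.

*First episode.* Let $a:=G\sqrt{\beta_1/\lambda}=\varsigma m_1b/T$, which is at most $1$. Since $F$ is $G$-Lipschitz and lies above its tangent at $c$,

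$$
\mathrm{KL}(\rho_0\|\pi_{\beta_1})=\beta_1\mathbb E_{\rho_0}[F-F(c)]+\log\mathbb E_{\rho_0}e^{-\beta_1(F-F(c))}\le a\sqrt d+\frac{a^2}2\le2d .
$$

For every $k$, we have $m_kb^2\le d/202$. Proposition 1 therefore gives the claim for $k=1$.

*Later episodes.* We have $\beta_{k+1}=1.0201\beta_k$ and $Z_{\beta_{k+1}}\le Z_{\beta_k}$. By Lemma 6 and the induction hypothesis,

$$
\mathrm{KL}(\rho_k\|\pi_{\beta_{k+1}})\le\mathrm{KL}(\rho_k\|\pi_{\beta_k})+0.0201\,\beta_k\mathbb E_{\rho_k}\Phi\le10d+0.0201\cdot22d\le10.45d .
$$

Proposition 1 then gives $\mathrm{KL}(\rho_{k+1}\|\pi_{\beta_{k+1}})\le\frac{21}{22}\cdot10.46d\le10d$.

*Output.* Lemma 6 and $m_E=n/202$ give

$$
\mathbb E\,\Phi(x^{(E)})\le\frac{22d}{\beta_E}\le C\,\frac{G^2d}{\lambda n^2b^2}.
$$

It remains to account for line 2. The total $\sum_kM_k$ is Poisson with mean at most $n/2$. By a Chernoff bound, it exceeds $n$ with probability at most $e^{-n/6}\le6/n$. On that event the output is $c$, and $\Phi(c)\le G^2/(2\lambda)$. Since $\Phi\ge0$ and $1/n\le d/(n^2b^2)$, the bound holds for Algorithm 1 with a larger constant. ∎

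## Appendix D. Proofs of Corollaries 1 and 2

Let $x^\star$ minimize $f$ on $\mathcal X$.

*Proof of Corollary 1.* Privacy follows from Theorem 1. By Section 3.3 and Theorem 2,

$$
\mathbb Ef(\Pi\hat x)-f(x^\star)\le\mathbb E\,\Phi(\hat x)-\min\Phi+\frac{\lambda D^2}2\le CGD\,\frac{\sqrt d}{nb}=CGD\max\Bigl\{\frac1{\sqrt n},\frac{\sqrt d}{nb_0}\Bigr\}.
$$

Since $\delta\le1/n\le1/3$, we have $J\le C\log(1/\delta)$ and $\Lambda\le C(1+\log\log(1/\delta))$. Substituting the value of $b_0$ gives the result. ∎

*Proof of Corollary 2.* We combine resampling with the localization scheme of Feldman et al. [4] and Asi et al. [6]. Let

$$
q:=\bigl\lceil1+\varepsilon\sqrt{\log\log(1/\delta)}\,\bigr\rceil,\qquad k:=\lfloor\log_2n\rfloor .
$$

For $i=1,\dots,k$, take disjoint blocks of $n_i:=\lfloor n/2^i\rfloor\ge n/2^{i+1}$ records, and set $\lambda_i:=8^iG\alpha/D$. Start from any $\hat x_0\in\mathcal X$.

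In phase $i$, draw $qn_i$ records with replacement from block $i$. Run KiLO on them with center $\hat x_{i-1}$, regularization $\lambda_i$ and privacy parameters $(\varepsilon',\delta'):=(\varepsilon/(6q),\delta/(12q))$. Use the largest impulse size allowed by Theorems 1 and 2, and call the result $\hat x_i$. The final output is $\Pi\hat x_k$. At most $qn$ queries are made.

*Privacy.* Changing one record moves the empirical distribution of its block by at most $1/n_i$ in total variation. By Theorem 1 and (F4), each phase is $(\varepsilon,\delta)$-DP for every fixed center. The blocks are disjoint, so the whole procedure is $(\varepsilon,\delta)$-DP.

*Accuracy of one phase.* Each call to KiLO has $J\le C\log(1/\delta)$ and, by the choice of $q$, $\varepsilon'^2\Lambda\le C$. Hence $1/b_0\le Cq\sqrt{\log(1/\delta)}/\varepsilon$.

Let $\bar x_i$ minimize the regularized objective of phase $i$. This objective is the average of $\ell(x,z)+L|x-\Pi x|$ over block $i$, plus $\frac{\lambda_i}2|x-\hat x_{i-1}|^2$. Apply Theorem 2 with $\mathcal P$ equal to the empirical distribution of the block. By strong convexity,

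$$
\mathbb E|\hat x_i-\bar x_i|^2\le C\,\frac{G^2}{\lambda_i^2}\Bigl(\frac1{n_i}+\frac{d\log(1/\delta)}{\varepsilon^2n_i^2}\Bigr)\le C\,\frac{4^iG^2\alpha^2}{\lambda_i^2}=C\,\frac{D^2}{16^i}. \tag{9}
$$

*Summing over phases.* Put $\bar x_0:=x^\star$, so that the final bound in (9) also holds for $i=0$. Condition on the earlier phases and apply (F5) with $v=\bar x_{i-1}$. Since $1/n\le\alpha^2$,

$$
\mathbb EF(\bar x_i)-\mathbb EF(\bar x_{i-1})\le\frac{\lambda_i}2\,\mathbb E|\bar x_{i-1}-\hat x_{i-1}|^2+\frac{4G^2}{\lambda_in_i}\le CGD\alpha\,2^{-i}.
$$

By (9), we also have $\mathbb EF(\hat x_k)-\mathbb EF(\bar x_k)\le CGD\,4^{-k}\le CGD\alpha$. Adding these inequalities gives

$$
\mathbb Ef(\Pi\hat x_k)-f(x^\star)\le\mathbb EF(\hat x_k)-F(x^\star)\le CLD\alpha. \qquad ∎
$$
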